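# Relative Errors of Difference-Based Variance Estimators of a Given Order under Random Design

Claude

*Autonomous unpublished manuscript*

*Tong, Liu and Wang (2008) suggested that difference-based estimators of the error variance pay, in relative error, for not fitting the mean function. We determine this price for design-dependent averages, with non-negative weights, of squared contrasts of at most $q+1$ observations. The design is random on $[0,1]^d$, with a density bounded away from zero and infinity, and the mean has Hölder smoothness $s\ge1$. Let $r=\min(s,q)$. For $d\le3$ the smallest worst-case relative error has order $n^{-(4r-d)/(4r+d)}$, so the Hall–Marron exponent is reached exactly when $q\ge s$. This formula can fail once $d\ge4$. For $r\le2$ we find the exact rate in every dimension and for every order. Its exponent contains a product of $q-1$ factors, which measures how close to affine dependence a few random points can be.*

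**Keywords** Difference-based estimator; Lower bound; Nonparametric regression; Random design; Relative error; Variance estimation.

**Mathematics Subject Classification** Primary 62G08; Secondary 62G20.

## 1. Introduction

Suppose that we observe

$$Y_i=g(x_i)+\epsilon_i,\qquad 1\le i\le n. \tag{1}$$

The $x_i$ are i.i.d. with a density $f$ on $\Omega=[0,1]^d$, where $1/M\le f\le M$. The errors are i.i.d. and independent of the design, with mean zero, variance $\sigma^2$ and $0<\mathrm{var}(\epsilon^2)<\infty$. The mean $g$ belongs to the Hölder ball $\mathcal G_s$, $s\ge1$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and the highest ones are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.

The *relative error* of an estimator of $\sigma^2$ is $n\,\mathrm{MSE}/\mathrm{var}(\epsilon^2)-1$, and the estimator is called efficient if this tends to zero. For $d=1$, the residual-based estimator of Hall and Marron (1990) has relative error of order $n^{-(4s-1)/(4s+1)}$. Tong et al. (2008) found that the available difference-based estimators fall short of this, and attributed the gap tentatively to the absence of a fitted mean.

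Those authors measure the order of an estimator by how many observations enter one local residual. We ask what the best estimator of each order can achieve. Call $v\in\mathbb R^n$ a *difference of order $q$* if

$$\sum_i v_i=0,\qquad \sum_i v_i^2=1,\qquad \#\{i:v_i\ne0\}\le q+1 .$$

Let $\mathcal D_q$ be the convex hull of the matrices $vv^T$. Its members have factor width at most $q+1$ in the sense of Boman et al. (2005). An *estimator of order $q$* is

$$\hat\sigma_D^2=Y^TDY,\qquad D=D(x_1,\dots,x_n)\in\mathcal D_q , \tag{2}$$

with $D$ measurable. The number of residuals, their locations, their coefficients and their non-negative weights are all free. The sign restriction is what gives the order a meaning, because every symmetric $D$ with zero row sums is a signed combination of squared first-order differences. Define

$$\Delta(D)=\sup_{g\in\mathcal G_s}\mathrm{MSE}(\hat\sigma_D^2)-n^{-1}\mathrm{var}(\epsilon^2),\qquad \Delta_q=\inf_D\Delta(D),$$

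where the MSE averages over the design and the errors.

We find the exact order of $\Delta_q$ when $d\le3$ or $\min(s,q)\le2$. There turn out to be two prices. Smoothness beyond $q$ cannot be used. In addition, for $d\ge4$ the sample may contain too few sets of $q+1$ points on which a linear trend nearly cancels. Section 2 reviews earlier estimators, Sec. 3 states the results, Sec. 4 compares the rates, and Sec. 5 contains the proofs.

## 2. Existing Estimators and Their Orders

### 2.1. *Estimators Based on Neighbouring Observations*

The estimator of Rice (1984) has order one. That of Gasser et al. (1986), which compares each response with a linear interpolant of its neighbours, has order two. Hall et al. (1990) optimized over difference sequences of any fixed order, and Munk et al. (2005) treated multivariate lattices. In these methods each observation enters a bounded number of residuals, and the relative error does not tend to zero.

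### 2.2. *Covariate-Matched Estimators*

Müller et al. (2003) obtained an efficient estimator of order one by averaging $(Y_i-Y_j)^2/2$ over many pairs, weighted so that all observations count about equally. Tong and Wang (2005) obtained relative error $O(n^{-1/2})$ by extrapolating over lags; see also Tong et al. (2013). For $d=1$, a mean with $r$ derivatives and a kernel of order $r$, Tong et al. (2008) reported the rate $n^{-(2r-1)/(2r+1)}$. Extrapolation and kernels of order above two use negative weights, so they are not first-order estimators in the sense of (2).

### 2.3. *Two-Scale Estimators*

For $s>1$ and $d>4s$, Dobriban et al. (2026) and Aronow and Lopatto (2026) obtained $\mathrm{MSE}=O(n^{-4(s+1)/(d+4)})$, against $n^{-8/(d+4)}$ for close pairs alone. They correct the difference at a close pair by polynomial interpolation on further points at distance about $n^{-1/d}$. For $1<s\le2$, the contrasts of Dobriban et al. have order $d+1$. Aronow and Lopatto proved that this exponent is minimax when $f$ is unknown and the error law may depend on the covariate.

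We borrow the idea of correcting a close pair. When $q\le d$, however, no difference annihilates all linear functions, almost surely. The correcting points must then be selected for their direction.

## 3. Optimal Estimators of a Given Order

Throughout, $q$ is fixed, $r=\min(s,q)$, $\mathbf g=(g(x_1),\dots,g(x_n))^T$, and $\|\cdot\|$ is the Frobenius norm. Constants may depend on $d,s,q,L,M$ and the error law. In the spirit of Buckley et al. (1988), let $\hat D$ minimize

$$\Psi(D)=\|D-I/n\|^2+\sup_{g\in\mathcal G_s}(\mathbf g^TD\mathbf g)^2$$

over the compact convex set $\mathcal D_q$. The criterion is strictly convex in $D$ and jointly continuous in $D$ and the design. Hence $\hat D$ is unique and measurable. It uses neither $f$ nor the error law, whereas our lower bounds hold even when these are known.

### 3.1. *Dimension at Most Three*

**Theorem 3.1.** *For all $d$, $s\ge1$ and $q\ge1$, and all large $n$,*

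$$\Delta_q\ge c\,n^{-8r/(4r+d)}. \tag{3}$$

*If $d\le3$, then*

$$\Delta_q\le\Delta(\hat D)\le C\,n^{-8r/(4r+d)}. \tag{4}$$

### 3.2. *Arbitrary Dimension*

**Theorem 3.2.** *Let $d\ge1$ and $1\le r\le2$. Put*

$$\theta=\prod_{j=1}^{q-1}\frac{(r-1)(d-j)}{d+(r-1)(d-j)}\quad\text{if }q\le d,\qquad \theta=0\quad\text{if }q>d .$$

*Then*

$$\Delta_q\asymp\Delta(\hat D)\asymp n^{-8r/(4r+d)}+n^{-4\{r+1-(r-1)\theta\}/(d+4)}. \tag{5}$$

The theorem covers all orders when $s\le2$, and two- and three-point residuals for all $s\ge1$. The product arises as follows. Starting from a close pair, we add $q-1$ points one at a time, at increasing distances. Each new point is nearly aligned with the part of the pair's displacement that remains to be cancelled, and it contributes one factor. The lower bound shows that no other configurations, and no cancellation between residuals, give a better rate.

**Theorem 3.3.** *If $d\le3$ or $r\le2$, then uniformly over $\mathcal G_s$,*

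$$\hat\sigma^2_{\hat D}=\frac1n\sum_{i=1}^n\epsilon_i^2+O_p(\Delta_q^{1/2}). \tag{6}$$

*In particular, $n^{1/2}(\hat\sigma^2_{\hat D}-\sigma^2)$ is asymptotically $N(0,\mathrm{var}(\epsilon^2))$ whenever $n\Delta_q\to0$.*

## 4. Comparison with Residual-Based Estimators

Write the best relative error as $n\Delta_q\asymp n^{-\rho}$, and call $(4s-d)/(4s+d)$ the Hall–Marron exponent.

For $d\le3$, this exponent is attained if and only if $q\ge s$. For $d=1$ and a mean with $r$ bounded derivatives, order $q=r$ raises the exponent $(2r-1)/(2r+1)$ of Tong et al. (2008) to $(4r-1)/(4r+1)$. On the other hand, no non-negative weighting of pairs improves on their exponent $3/5$, however large $s$ is.

For $1<s\le2$ and $q\ge2$, Theorem 3.2 gives

$$\rho=\min\left\{\frac{4s-d}{4s+d},\ \frac{4s-d-4(s-1)\theta}{d+4}\right\}.$$

Thus uniform efficiency is possible exactly when $4(s-1)\theta<4s-d$. The Hall–Marron exponent is attained exactly when $\theta\le(4s-d)/(4s+d)$. The values of $\rho$ for $s=2$ follow, with the Hall–Marron exponent in bold.

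| $d$ | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q=5$ |
|---|---|---|---|---|---|
| 1 | 3/5 | **7/9** | **7/9** | **7/9** | **7/9** |
| 2 | 1/3 | **3/5** | **3/5** | **3/5** | **3/5** |
| 3 | 1/7 | **5/11** | **5/11** | **5/11** | **5/11** |
| 4 | 0 | 2/7 | **1/3** | **1/3** | **1/3** |
| 5 | −1/9 | 11/81 | **3/13** | **3/13** | **3/13** |
| 6 | −1/5 | 1/55 | 7/55 | **1/7** | **1/7** |
| 7 | −3/11 | −1/13 | 3/143 | 103/1573 | **1/15** |

For $s\ge2$, three-point residuals can therefore be uniformly efficient up to dimension six, and not beyond. For $1<s\le2$ and $d>4s$, every increase of $q$ up to $d+1$ gains a power of $n$. The two-scale rate of Sec. 2.3 is attained in the class (2) if and only if $q\ge d+1$.

When $d\ge4$ and $\min(s,q)>2$, we have the lower bound (3) but do not determine the rate. We make no claim about finite samples or the cost of computing $\hat D$.

## 5. Proofs

Put $a=r-1$, $h=n^{-2/(4r+d)}$ and $B(g)=\mathbf g^TD\mathbf g$. Note that $n^{-2}h^{-d}=h^{4r}=n^{-8r/(4r+d)}$. A small constant $\lambda>0$ appears below, and other constants do not depend on it until it has been fixed. We take $n$ large and the design points distinct.

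**Lemma 5.1.** *Let $T=\hat\sigma_D^2-n^{-1}\sum_i\epsilon_i^2$. Then $\mathrm{MSE}(\hat\sigma^2_D)=n^{-1}\mathrm{var}(\epsilon^2)+ET^2$, and*

$$EB(g)^2+2\sigma^4E\sum_{i\ne j}D_{ij}^2\le ET^2\le C\,E\Psi(D).$$

*Proof.* Condition on the design. Since $\mathrm{tr}\,D=1$,

$$T=B(g)+\sum_{i\ne j}D_{ij}\epsilon_i\epsilon_j+\sum_i\{(D_{ii}-1/n)(\epsilon_i^2-\sigma^2)+2(D\mathbf g)_i\epsilon_i\}.$$

The three parts are orthogonal. Each is also orthogonal to $\sum_i(\epsilon_i^2-\sigma^2)$, the last because $\sum_i(D_{ii}-1/n)=0$ and $\mathbf 1^TD\mathbf g=0$. This gives the identity and the lower bound.

Let $F=\|D-I/n\|$. As $D\mathbf 1=0$, we have $F\ge1/n$. Since $D$ is non-negative definite, $|D\mathbf g|^2\le(F+1/n)B(g)\le F^2+B(g)^2$. The upper bound follows. ∎

### 5.1. *Lower Bounds*

Fix a smooth $K:\mathbb R^d\to[0,1]$ with $K(0)=1$ and $K(x)=0$ for $|x|\ge1$. For $0<t\le1$ define

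$$Q_t(v)=t^{2r}\int_{\mathbb R^d}\Big|\sum_i v_ie^{\mathrm i\xi\cdot x_i/t}\Big|^2(1+|\xi|)^{-2r-d-1}\,d\xi .$$

This is linear in $vv^T$, so $Q_t(D)$ is defined as well.

**Lemma 5.2.** *Let $\|\psi\|_*$ be the $L^2$ Sobolev norm of order $r+(d+1)/2$. Then:*

(a) $EQ_t(D)\le C\Delta(D)^{1/2}$;

(b) $|\sum_i v_i\psi(x_i/t)|\le C\|\psi\|_*\,t^{-r}Q_t(v)^{1/2}$;

(c) $|\sum_{i,j}v_iv_jK\{(x_i-x_j)/t\}|\le Ct^{-2r}Q_t(v)$.

*Proof.* Fourier inversion gives (c) and, with the Cauchy–Schwarz inequality, (b). For (a) it suffices to show that

$$E\{B(\cos\xi\cdot x)+B(\sin\xi\cdot x)\}\le C(1+|\xi|)^{2r}\Delta(D)^{1/2}.$$

By Lemma 5.1, $EB(g)\le\Delta(D)^{1/2}$ on $\mathcal G_s$. If $s\le q$, the claim follows because both functions have Hölder norm $O\{(1+|\xi|)^s\}$.

If $s>q$, take a difference $v$ and interpolate $\tau\mapsto e^{\mathrm i\tau}$ at the values $\xi\cdot x_i$ with $v_i\ne0$. The divided differences in Newton's formula have modulus at most one. So on the support of $v$, the function $e^{\mathrm i\xi\cdot x}$ equals a polynomial in $x$ of degree at most $q$, with coefficients $O\{(1+|\xi|)^q\}$. Hence

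$$\Big|\sum_i v_ie^{\mathrm i\xi\cdot x_i}\Big|^2\le C(1+|\xi|)^{2q}\sum_{|\gamma|\le q}\Big(\sum_i v_ix_i^\gamma\Big)^2 .$$

Average over the differences composing $D$, and use that a fixed multiple of each monomial lies in $\mathcal G_s$. ∎

**Lemma 5.3.** *Let $Q$ be a combination of forms $Q_t$ with non-random, non-negative coefficients of bounded sum. Let $Z$ be a design-dependent matrix with zero diagonal, entries in $[0,1]$ and $E\|Z\|^2\le V$. Suppose that $v^TZv\le-1/2$ for every difference of order $q$ with $Q(v)\le b^2$. Then $\Delta_q\ge c\min(V^{-1},b^4)$.*

*Proof.* Always $|v^TZv|\le q+1$. Thus every difference satisfies

$$1\le-2v^TZv+(2q+3)b^{-2}Q(v).$$

Average over the differences composing $D$ and take expectations. Cauchy–Schwarz and Lemmas 5.1 and 5.2(a) give $1\le C(V^{1/2}+b^{-2})\Delta(D)^{1/2}$. ∎

*Proof of (3).* Take $Q=Q_h$, $b=\lambda h^r$ and $Z_{ij}=K\{(x_i-x_j)/h\}$ for $i\ne j$. If $Q(v)\le b^2$, Lemma 5.2(c) gives $v^TZv\le C\lambda^2-1\le-1/2$ for small $\lambda$. Apply Lemma 5.3 with $V=Cn^2h^d$. ∎

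If $r=1$, the two terms in (5) coincide. For $1<r\le2$ we need a sequence of radii. Given $N\ge1$ and $b>0$, put

$$R_l=N^{-(1-\theta_l)/d},\qquad \delta_l=bR_l^{-a},\qquad 1\le l\le q.$$

Here $\theta_l=\prod_{j=l}^{q-1}a(d-j)/\{d+a(d-j)\}$ if $q\le d$, and $\theta_l=0$ if $q>d$. Thus $\theta_1=\theta$ and $R_1\le\dots\le R_q\le1$. The relation $d\theta_l=a(d-l)(\theta_{l+1}-\theta_l)$ gives

$$NR_l^d=(\delta_l/\delta_{l+1})^{d-l},\qquad 1\le l<q. \tag{7}$$

By induction,

$$\delta_{l+1}^{\,d-l}\prod_{j=1}^l(NR_j^d\delta_j)=\delta_1^d,\qquad 0\le l<q. \tag{8}$$

With $N=n$, define $b_*$ by $b_*^{d+4}=n^{-2}R_1^{ad}$. Then $b_*^4$ is the second term of (5). Each of the inequalities $b_*\ge h^r$ and $b_*\le R_1^r$ is equivalent to $R_1\ge h$.

For the rest of this subsection let $1<r\le2$, $N=n$ and $R_1\ge h$, since otherwise (3) already gives the lower bound in (5). This forces $d\ge2$. Put

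$$b=\lambda b_*\le\lambda R_1^r,\qquad \eta=\frac1{4(q+1)^2},\qquad Q=\sum_{l=1}^q\sum_{\nu\ge0}2^{-\nu}Q_{2^{-\nu}R_l}.$$

Let $A\ge1$ be a constant. Call a set of $l+2$ design points, $0\le l<q$, *critical* if it is spanned by a tree whose edge vectors can be labelled $z_0,\dots,z_l$ so that $|z_j|\le R_j$ for $1\le j\le l$, and

$$\Big|z_0-\sum_{j=1}^l\tau_j\frac{z_j}{|z_j|}\Big|\le A\delta_{l+1}\quad\text{for some }\ |\tau_j|\le A\delta_j\Big(\frac{R_j}{|z_j|}\Big)^{a+1/2}. \tag{9}$$

**Lemma 5.4.** *The expected number of critical sets is at most $Cn^2\delta_1^d$.*

*Proof.* There are boundedly many labelled trees. For each of them, the change of variables from the points to one root and the edge vectors has unit Jacobian.

Fix $z_1,\dots,z_l$, and round each $\tau_j$ to a multiple of $\delta_{l+1}$. Since $\delta_{l+1}\le\delta_j$, the vectors $z_0$ satisfying (9) fill a volume of at most

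$$C\delta_{l+1}^d\prod_{j=1}^l\frac{\delta_j}{\delta_{l+1}}\Big(\frac{R_j}{|z_j|}\Big)^{a+1/2}.$$

As $a+1/2<d$, the integral of $(R_j/|z_j|)^{a+1/2}$ over $|z_j|\le R_j$ is $O(R_j^d)$. Multiply by $(Mn)^{l+2}$ and apply (8). ∎

**Lemma 5.5.** *Let $A$ be large and $\lambda$ small. Suppose that $v$ is a difference of order $q$ with $Q(v)\le b^2$, and that $|v_i|\ge\eta$. Then some critical set contains $x_i$ and every $x_j$ with $v_j\ne0$ and $|x_j-x_i|\le R_1$.*

*Proof.* Regard $v$ as a signed measure on its support $P\subset\Omega$. Call $U\subset P$ *$t$-separated* if $U=P$ or $\mathrm{dist}(U,P\setminus U)\ge t$. For such a set, the function

$$\psi(y)=1-\prod_{x\in U}\{1-K(y-x/t)\}$$

equals one on $U/t$, vanishes on $(P\setminus U)/t$, and has $\|\psi\|_*\le C$. If $t\le R_j$, apply this construction and Lemma 5.2(b) at the scale $2^{-\nu}R_j\in(t/2,t]$. We obtain

$$|v(U)|\le Cbt^{-r}(R_j/t)^{1/2}. \tag{10}$$

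In particular, $|v(U)|\le C\lambda\le\eta/2$ whenever $U$ is $R_1$-separated.

If $U$ contains $x_i$, is $R_j$-separated and has diameter at most $qR_j$, use instead the coordinates of $\psi(y)(y-x_i/t)$ with $t=R_j$. This gives

$$\Big|\sum_{x\in U}v(\{x\})(x-x_i)\Big|\le C\delta_j. \tag{11}$$

Set $R_0=R_1$ and grow a tree from $x_i$ by the algorithm of Prim (1957). At step $j=0,1,\dots$, take the remaining point of $P$ nearest to the present vertex set. Attach it by a shortest edge if that edge has length at most $R_j$. Stop if it is longer, or if no point remains. Step 0 succeeds, because $|v_i|\ge\eta$ prevents $\{x_i\}$ from being $R_1$-separated.

Let $l\le q-1$ be the last successful step. The vertex set $S$ has $l+2$ points, is $R_{l+1}$-separated, and has diameter at most $qR_{l+1}$. It contains all points of $P$ within $R_1$ of $x_i$. It remains to show that $S$ is critical.

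Let $z_j$ be the edge added at step $j$, directed away from $x_i$, and let $U_j$ be the set of vertices beyond it. The tree is a minimum spanning tree of $S$, so no edge between $U_j$ and $S\setminus U_j$ is shorter than $z_j$. Since also $|z_j|\le R_{l+1}$, the set $U_j$ is $|z_j|$-separated. By (11),

$$\Big|\sum_{j=0}^l v(U_j)z_j\Big|=\Big|\sum_{x\in S}v(\{x\})(x-x_i)\Big|\le C\delta_{l+1}. \tag{12}$$

Now $v_i$ equals $v(S)$ minus the sum of $v(U_j)$ over the edges at $x_i$, and $|v(S)|\le\eta/2$. Hence some edge has $|v(U_j)|\ge\eta/(2q)$. Exchange its label with the label 0. The inequalities $|z_j|\le R_j$ for $j\ge1$ persist, because the edge from step 0 has length at most $R_1$. By (10),

$$|v(U_j)|\,|z_j|\le C\delta_j(R_j/|z_j|)^{a+1/2},\qquad 1\le j\le l.$$

Dividing (12) by $|v(U_0)|$ gives (9). ∎

*Proof of the lower bound in (5).* Put $Z_{ij}=K\{(x_i-x_j)/R_1\}$ if $i\ne j$ and some critical set contains both points. Put $Z_{ij}=0$ otherwise. By Lemma 5.4, $E\|Z\|^2\le Cn^2\delta_1^d\le Cb_*^{-4}$.

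Let $Q(v)\le b^2$. By Lemma 5.5, the sums $1+v^TZv$ and $\sum_{i,j}v_iv_jK\{(x_i-x_j)/R_1\}$ differ only in terms with $|v_i|<\eta$. Lemma 5.2(c) therefore gives

$$1+v^TZv\le C\lambda^2+(q+1)^2\eta\le1/2$$

for small $\lambda$. Lemma 5.3 yields $\Delta_q\ge cb_*^4$. ∎

### 5.2. *Upper Bounds*

By Lemma 5.1 it suffices to bound $E\Psi(\hat D)$. Since $\hat D$ minimizes $\Psi$ for every design, we may do so by means of a competitor that depends on $f$.

Let $\kappa,\delta>0$. Call $(y_0,y_*)\in\Omega^2$ *admissible* if every coordinate of $z=y_*-y_0$ has modulus in $[\kappa\delta,4\delta]$ and points inward. By inward we mean that the corresponding coordinate of $y_0$ is at most $3/4$ when that of $z$ is positive, and at least $1/4$ when it is negative.

A *completion* draws, for each admissible pair, random points $y_1,\dots,y_m\in\Omega$, where $m\le q-1$. It also assigns to $y=(y_0,y_*,y_1,\dots,y_m)$ a residual

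$$e_y(g)=g(y_*)-g(y_0)-\sum_{l=1}^m c_l(y)\{g(y_l)-g(y_0)\}. \tag{13}$$

We require three properties, with $C$ allowed to depend on $\kappa$ but not on $\lambda$ or $n$.

(i) $|c_l|\le C\lambda$, and $|e_y(g)|\le Cb$ for $g\in\mathcal G_s$.

(ii) The conditional density of each $y_l$, $l\ge1$, given the preceding points is at most $Cn$.

(iii) If the admissible pairs are given density $\delta^{-d}$, the resulting finite measure on tuples has one-point marginal densities at most $C$, and two-point marginal densities at most $C\delta^{-d}$.

**Lemma 5.6.** *Suppose that for every small $\kappa$ and every sufficiently small $\lambda$ there are completions for all large $n$, with $\delta\to0$ and $n^2\delta^d\to\infty$. Then, for suitable fixed $\kappa$ and $\lambda$,*

$$E\Psi(\hat D)\le C(n^{-2}\delta^{-d}+b^4).$$

*Proof.* For a weight $w\ge0$ on admissible pairs, let $\omega(y)$ be $w(y_0,y_*)$ times the density of the completion. Let $v_\alpha(y)$ be the coefficient of $g(y_\alpha)$ in (13). Define $\Lambda w$ as the sum, over positions $\alpha$, of the marginal density of $y_\alpha$ under $v_\alpha^2\omega$. The map $\Lambda$ is linear.

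*Step 1: there is a weight $w\le C\delta^{-d}$ with $\Lambda w=f$.* For $\varsigma\in\{-1,1\}^d$, let $\Omega_\varsigma$ be the subcube of side $1/2$ at the corner from which $\varsigma$ points into $\Omega$. Tile $\mathbb R^d$ by a grid of half-open rectangular boxes with one edge equal to the vector $\delta\varsigma$ and the others of length $\kappa\delta$. For each tile meeting $\Omega_\varsigma$, form a *cell* by dilating the tile threefold about its centre and intersecting with $\Omega$.

Taking all $\varsigma$ together, each point of $\Omega$ lies in at least one and at most $6^d$ cells. If $x$ lies in the tile and in $\Omega_\varsigma$, the cell contains $x+t\delta\varsigma+\zeta$ for all $t\in[1/2,1)$ and $\zeta\perp\varsigma$ with $|\zeta|<\kappa\delta$. Its volume is therefore at least $c_d\kappa^{d-1}\delta^d$.

Two points of a cell satisfy $y_*-y_0=t\delta\varsigma+\zeta$ with $\zeta\perp\varsigma$, $|t|\le3$ and $|\zeta|\le3\sqrt d\,\kappa\delta$. Call the pair *forward* in that cell if $t\ge4\sqrt d\,\kappa$. Forward pairs are admissible. Each point forms a forward pair, in one order or the other, with all but a fraction $C_d\kappa$ of the cell.

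Let $\phi$ be a function with $f/4\le\phi\le f$. Write $\phi=\sum_\Gamma\phi_\Gamma$ by sharing $\phi(x)$ equally among the cells $\Gamma$ that contain $x$. Put

$$w[\phi](y_0,y_*)=\sum_\Gamma\frac{\phi_\Gamma(y_0)\phi_\Gamma(y_*)}{\int\phi_\Gamma}\,1\{(y_0,y_*)\text{ is forward in }\Gamma\}.$$

Then $w[\phi]\le C_\kappa\delta^{-d}$. The sum of its two marginals lies between $(1-C_{d,M}\kappa)\phi$ and $\phi$. By (i) and (iii),

$$|\Lambda w[\phi]-\phi|\le C_{d,M}\,\kappa f+C_\kappa\lambda\le f/8,$$

on fixing first $\kappa$ and then $\lambda$ small enough.

Set $f_0=f$, $w_j=w[f_j-f/2]$ and $f_{j+1}=2(f_j-\Lambda w_j)$. Inductively $|f_j-f|\le f/4$, so every $w_j$ is defined. The weight $w=\sum_{j\ge0}2^{-j}w_j$ satisfies $\Lambda w=f$ by telescoping.

*Step 2: a matrix-valued U-statistic.* Let $k=m+2$, $(n)_k=n!/(n-k)!$ and $H(y)=\omega(y)/\prod_\alpha f(y_\alpha)$. For an ordered $k$-tuple $\iota$ of distinct indices, let $v^\iota\in\mathbb R^n$ carry the coefficients $v_\alpha(x_\iota)$ at those indices and zeros elsewhere. Put

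$$\tilde D=\frac1{(n)_k}\sum_\iota H(x_\iota)\,v^\iota(v^\iota)^T .$$

Then $E\,\mathrm{tr}\,\tilde D=\int\Lambda w=1$, and hence

$$E\|\tilde D-I/n\|^2=\frac1{(n)_k^2}\sum_{\iota,\iota'}E\{H(x_\iota)H(x_{\iota'})(v^\iota\cdot v^{\iota'})^2\}-\frac1n .$$

Disjoint tuples contribute nothing. Tuples sharing exactly one index contribute

$$\frac{(n)_{2k-1}}{(n)_k^2}\int\frac{(\Lambda w)^2}{f}\le\frac1n .$$

For $j\ge2$, every $j$-point marginal of $\omega$ is at most $Cn^{j-2}\delta^{-d}$. To see this, remove its points from the last backwards using (ii), and apply (iii) to the first two. Since $\int\omega\le C$, it follows that $E\{H(x_\iota)H(x_{\iota'})\}\le Cn^{j-2}\delta^{-d}$ for tuples sharing $j$ indices. There are $O(n^{2k-j})$ such pairs of tuples. Thus

$$E\|\tilde D-I/n\|^2\le Cn^{-2}\delta^{-d}.$$

*Step 3: normalization.* Let $U'$ and $U''$ be the versions of $\mathrm{tr}\,\tilde D$ computed, with the same kernel, from two disjoint halves of the sample. They are independent with mean one. The same count, now using the one-point bound in (iii) for $j=1$, bounds their variances by $C(n^{-1}+n^{-2}\delta^{-d})$. Also $\mathrm{tr}\,\tilde D\ge2c_0(U'+U'')$ for a constant $c_0>0$. Chebyshev's inequality gives

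$$P(\mathrm{tr}\,\tilde D<c_0)\le C(n^{-1}+n^{-2}\delta^{-d})^2\le Cn^{-2}\delta^{-d}.$$

On this event use any fixed $D\in\mathcal D_1$, for which $\Psi(D)\le C$. Otherwise use $D=\tilde D/\mathrm{tr}\,\tilde D\in\mathcal D_q$. The multiple of $I$ nearest to $\tilde D$ is $(\mathrm{tr}\,\tilde D)I/n$, so $\|D-I/n\|\le\|\tilde D-I/n\|/c_0$. Finally, (i) and $|v^\iota|\ge1$ give $B(g)\le Cb^2$ on $\mathcal G_s$. ∎

*Proof of (4).* Take $\delta=\lambda h$, $b=h^r$ and $m=\lceil r\rceil-1$. For an admissible pair, draw independently

$$y_l=y_0+t_lz/|z|+\zeta_l ,\qquad 1\le l\le m.$$

Here $t_l$ is uniform on $[2lh,(2l+1)h]$, and $\zeta_l$ is uniform on the ball of radius $h^r$ in $z^\perp$. If $m\ge1$, then $h^r=o(h)$, so admissibility puts these points in $\Omega$ for large $n$.

Let $c_l$ be the Lagrange basis polynomial of the node $t_l$, among the nodes $0,t_1,\dots,t_m$, evaluated at $|z|$. It vanishes at zero, so $c_l=O(|z|/h)=O(\lambda)$. Interpolation along the ray has error $O(h^r)$ by Taylor's theorem. The displacements $\zeta_l$ change $g$ by $O(h^r)$ as well. This proves (i).

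The density in (ii) is of order $h^{-1-r(d-1)}$. This is $O(n)$, because $2+2r(d-1)\le4r+d$ for $d\le3$.

For (iii), enlarge the measure by allowing all $y_0\in\mathbb R^d$ and all $|z|\le4\sqrt d\,\delta$, where $4\sqrt d\,\delta\le h$. The measure is then invariant under Euclidean isometries, and its one-point marginals equal a bounded constant. The distance from $y_l$ to any preceding point lies in $[h,Ch]$, and its derivative in $t_l$ is bounded below. It therefore has density $O(1/h)$. By isotropy, the corresponding two-point marginal is $O(h^{-d})=O(\delta^{-d})$. The pair $(y_0,y_*)$ has density at most $\delta^{-d}$ by definition.

Lemma 5.6 now gives $E\Psi(\hat D)\le Ch^{4r}$. ∎

*Proof of the upper bound in (5).* If $r=1$, the preceding proof has $m=0$ and works for every $d$. Let $1<r\le2$. We may assume $q\le d+1$, since lowering a larger $q$ to $d+1$ changes neither $r$ nor $\theta$. Put $m=q-1$ and choose the parameters as follows.

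- If $N=n$ gives $R_1\ge h$, take $N=n$ and $b=\lambda b_*$.
- Otherwise take the $N<n$ for which $R_1=h$, and $b=\lambda h^r$.

Put $\delta=\delta_1$. In both cases $b\le\lambda R_1^r$, $\delta\le\lambda R_1$ and $R_m\to0$. For fixed $\lambda$, the quantity $n^{-2}\delta^{-d}+b^4$ has the order stated in (5). It remains to construct a completion.

By reflection, suppose that all coordinates of $z$ are positive. Put $p_1=z$. For $1\le l\le m$, let $p_{l+1}$ have its first $l$ coordinates equal to zero and the others uniform on $[\delta_{l+1},2\delta_{l+1}]$. Let $t_{lj}$, $j\le l$, be uniform on $[1,2]$. All these variables are independent. Define

$$u_l=\frac{p_l+p_{l+1}}{\delta_l},\qquad z_l=R_l\sum_{j=1}^l t_{lj}u_j,\qquad y_l=y_0+z_l .$$

The coordinates of $u_l$ lie in $[0,C]$. The first $l-1$ vanish and the $l$th is at least $\kappa$. Thus $z_l$ has non-negative coordinates and $|z_l|\le CR_l$, so $y_l\in\Omega$ for large $n$.

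*Property (ii).* Suppose, inductively, that the preceding points determine $p_1,\dots,p_l$. The first $l$ coordinates of $z_l$ do not involve $p_{l+1}$. They are a triangular linear function of $(t_{l1},\dots,t_{ll})$, with diagonal entries at least $\kappa R_l$. Given these, the other $d-l$ coordinates are affine in $p_{l+1}$, with slope $R_lt_{ll}/\delta_l$. Hence $z_l$ determines the $t_{lj}$ and $p_{l+1}$. By (7), its conditional density is at most

$$CR_l^{-d}(\delta_l/\delta_{l+1})^{d-l}=CN\le Cn .$$

*Property (i).* Telescoping gives $z=\sum_{j=1}^m(-1)^{j-1}\delta_ju_j+p$, where $p=(-1)^mp_q$. The lower triangular matrix $(t_{lj})$ has a bounded inverse, so $u_j$ is a bounded linear combination of the $z_l/R_l$ with $l\le j$. Since the $\delta_j$ do not increase, we obtain

$$z=\sum_{l=1}^m c_lz_l+p,\qquad |c_l|\le C\delta_l/R_l=CbR_l^{-r}\le C\lambda . \tag{14}$$

Here $|p|\le Cb$, because $R_q=1$ if $q\le d$, and $p=0$ if $q=d+1$. Use these $c_l$ in (13). Since $\delta^r\le\delta R_1^a=b$, expansion at $y_0$ gives

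$$|e_y(g)|\le C\Big(|p|+|z|^r+\sum_l|c_l|R_l^r\Big)\le Cb .$$

*Property (iii).* The full density is at most $C\delta^{-d}N^m$. Fix $y_0,y_1,\dots,y_m$. By (14), $z$ lies in a parallelepiped with $m$ edges of lengths $O(\delta_1),\dots,O(\delta_m)$ and $d-m$ edges of length $O(\delta_q)$. Integrating out $y_*$ and using (8), we bound the density of $(y_0,y_1,\dots,y_m)$ by

$$C\prod_{l=1}^m R_l^{-d}\,1\{|y_l-y_0|\le CR_l\}.$$

We can also write (14) as $(1-\sum_l c_l)z=\sum_l c_l(y_l-y_*)+p$, where $\sum_l|c_l|\le1/2$ for small $\lambda$. Integrating out $y_0$ therefore gives the same bound with $y_*$ in place of $y_0$.

As $R_l\ge\delta$, further integration gives (iii) for every marginal except that of $(y_0,y_*)$, for which it holds by definition. Lemma 5.6 completes the proof. ∎

*Proof of (6).* By Lemma 5.1, the remainder has second moment at most $\Delta(\hat D)$. This is $O(\Delta_q)$ by Theorems 3.1 and 3.2. The last assertion follows from the central limit theorem. ∎
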